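# Critical points of one-dimensional signed mixtures: the kernels with the bound 2n − 1

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find all functions $K\in C^2(\mathbb R)$ tending to zero at infinity for which every nontrivial real linear combination of $n$ shifted and rescaled copies of $K$ has at most $2n-1$ critical points. Up to normalisation, they are the Gaussian and the functions $(1+x^2)^{-\alpha}e^{\beta\arctan x}$ with $\alpha>0$. The even ones are the Gaussian and the potentials of a point charge. For any other such $K$ the bound fails for every $n\ge4$. Coefficients of both signs and unequal scales are allowed throughout.

## 1 Introduction

By a *kernel* we mean a function $K\in C^2(\mathbb R)$, not identically zero, which tends to zero at $\pm\infty$. A *signed mixture with $n$ components* is a function

$$f(x)=\sum_{i=1}^n c_iK\left(\frac{x-\mu_i}{\sigma_i}\right),$$

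where the $c_i$ are nonzero real numbers and the pairs $(\mu_i,\sigma_i)\in\mathbb R\times(0,\infty)$ are distinct. Denote by $\mathcal N_K(n)$ the supremum of the number of zeros of $f'$ over all such $f$.

Critical points can be produced from sign changes, so we shall also consider the following condition on $K$.

**(Z)** *For $n\le4$, every signed mixture with $n$ components changes sign at most $2n-2$ times.*

**Lemma 1.** *Every kernel satisfies $\mathcal N_K(n)\ge 2n-1$. If (Z) fails, then $\mathcal N_K(n)\ge 2n-1+\lfloor n/4\rfloor$.*

*Proof.* Call a *block* a signed mixture with $k$ components, together with $m$ marked points at which it has alternating signs. A single component is a block with $m+1=2k$. If (Z) fails, there is also a block with $k\le4$ and $m+1=2k+1$.

Place several blocks far apart and add them, choosing their signs so that the last marked value of each has the sign of the first marked value of the next. Mark one more point, far from all blocks, in each gap and at both ends. The marked values of the sum go alternately up and down, so the sum has at least $\sum(m+1)-1$ critical points. For the first claim use $n$ single components. For the second use $\lfloor n/4\rfloor$ blocks of the second kind, and single components for the rest. □

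**Problem 1.** For which kernels is $\mathcal N_K(n)=2n-1$ for all $n$?

Two examples have been studied. Doan and Novikov [DN] deduced the bound $2n-1$ from the heat equation for Gaussians with equal weights and variances. The heat equation also handles unequal variances: see [CW] for modes and [KMV] for zeros of signed mixtures. The model for [DN] was the work of Gabrielov, Novikov and Shapiro on Maxwell's problem. Their Conjecture 1.9 in [GNS] predicts the same bound for the potential of charges of arbitrary signs along a line, which corresponds to $K=(1+x^2)^{-\alpha}$. It was recently proved for all $\alpha>0$ by Duan [D] and Oliveira [O]. The bound $2n-2$ for the zeros, when $\alpha\ge1/2$, was obtained independently in [BKLNZ].

These proofs rest on second-order partial differential equations attached to the kernels. We show that the bound itself forces such an equation, and this leads to a complete solution of Problem 1. Let us call $K$ a *Pearson kernel* if, up to a constant factor and an affine change of variable, it is

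$$e^{-x^2}\qquad\text{or}\qquad(1+x^2)^{-\alpha}e^{\beta\arctan x},\quad \alpha>0,\ \beta\in\mathbb R .$$

For $\alpha>1/2$ the latter functions are proportional to the densities of Pearson's type IV [P].

**Theorem 1.** *Let $K\in C^2(\mathbb R)$ be not identically zero and tend to zero at $\pm\infty$. If $K$ is a Pearson kernel, then $\mathcal N_K(n)=2n-1$ for all $n$. Otherwise*

$$\mathcal N_K(n)\ge 2n-1+\lfloor n/4\rfloor\quad\text{for all } n.$$

Thus the bound for four components implies the bound for any number of them. Among even kernels, the two known examples turn out to be the only ones.

**Corollary 1.** *An even kernel satisfies $\mathcal N_K(4)\le7$ if and only if it is a multiple of $e^{-x^2/b^2}$ or of $(x^2+b^2)^{-\alpha}$, with $b,\alpha>0$.*

For instance, the bound fails for the logistic density, the hyperbolic secant and $e^{-x^4}$.

Theorem 1 may be compared with Schoenberg's classification of variation diminishing convolution kernels [S], which concerns translations alone and gives an infinite-dimensional class. Our lower bound uses unequal scales and coefficients of both signs. We do not know whether the same classification holds when only positive coefficients are allowed.

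## 2 Pearson case

We begin with the upper bound, in which the new case is $\beta\ne0$. We use the duality and index count of Oliveira [O] (see also [D]), replacing the gradient of his auxiliary potential by the following vector field.

Fix $\alpha>0$, $\beta\in\mathbb R$, distinct real numbers $x_1,\dots,x_{2n}$, and a nonzero vector $a\in\mathbb R^{2n}$. For $\zeta=\mu+i\sigma$ in the closed upper half-plane, $\zeta\ne x_j$, put

$$w_j(\zeta)=|\zeta-x_j|^{-2\alpha-2}e^{\beta\arg(\zeta-x_j)},\qquad \Psi(\zeta)=\sum_{j=1}^{2n}a_jw_j(\zeta)(\zeta-x_j),$$

where the argument lies in $[0,\pi]$.

**Lemma 2.** *The function $\Psi$ has at most $n-1$ zeros in the open upper half-plane.*

*Proof.* Let $W=\sum a_jw_j$, so that $\operatorname{Im}\Psi=\sigma W$. Differentiation gives

$$\partial_\zeta\Psi=-\left(\alpha+\tfrac{i\beta}2\right)W=-\left(\alpha+\tfrac{i\beta}2\right)\frac{\operatorname{Im}\Psi}{\sigma}.\tag{1}$$

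The function $\Psi$ is real analytic for $\sigma>0$. It is not identically zero, since it is unbounded near any $x_j$ with $a_j\neq0$. By (1), its lowest homogeneous Taylor term at a zero $\zeta_0$ is annihilated by $\partial_\zeta$, so this term is a multiple of $(\bar\zeta-\bar\zeta_0)^k$ with $k\ge1$. Hence each zero with $\sigma>0$ is isolated, has negative index, and survives a small perturbation of $a$.

We may therefore assume that all $a_j\ne0$, that $\sum a_j\ne0$, and that the real function $\Psi|_{\mathbb R\setminus\{x_j\}}$ has only simple zeros. For the last condition, write the equation $\Psi(x)=0$ as $a_1=\chi(x)$ and choose $a_1$ to be a regular value of $\chi$.

Extend $\Psi$ continuously to $\mathbb C\setminus\{x_j\}$ by $\Psi(\bar\zeta)=\overline{\Psi(\zeta)}$. Conjugate zeros have equal indices. Along the real axis $\partial_\mu\Psi=-(2\alpha+1)W$. At a real zero $x_*$ we thus have $W_*=W(x_*)\ne0$ and

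$$\Psi=-(2\alpha+1)W_*(\mu-x_*)+C|\sigma|+iW_*\sigma+o(|\zeta-x_*|)$$

with $C$ real. Deforming $C$ to zero, we see that $x_*$ is an isolated zero of index $-1$.

Near $x_j$ the $j$-th term dominates, so $\Psi$ has winding number $1$ around $x_j$. At infinity $w_j/w_1\to1$, so $\Psi\sim(\sum a_j)w_1\zeta$ has winding number $1$ on large circles. The indices of all the zeros therefore add up to $1-2n$. They are all negative, and each zero with $\sigma>0$ contributes at most $-2$ together with its conjugate. □

**Proposition 1.** *Every Pearson kernel satisfies $\mathcal N_K(n)\le2n-1$.*

*Proof.* Let first $K=(1+x^2)^{-\alpha}e^{\beta\arctan x}$. Put $G=K/(1+x^2)$ and $G_i(x)=G((x-\mu_i)/\sigma_i)$. Since $K'=(\beta-2\alpha x)G$, the derivative of a signed mixture is a nontrivial combination of the $2n$ functions $G_i$, $xG_i$. We claim that no such combination vanishes at $2n$ distinct points $x_j$.

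Otherwise the square matrix of values of these functions is singular, and there is $a\ne0$ with

$$\sum_ja_jG_i(x_j)=\sum_ja_jx_jG_i(x_j)=0,\qquad i=1,\dots,n.$$

For $\zeta_i=\mu_i+\sqrt{-1}\,\sigma_i$ we have $G_i(x_j)=\sigma_i^{2\alpha+2}e^{-\beta\pi/2}w_j(\zeta_i)$. Hence $\Psi(\zeta_i)=0$ for all $i$, contrary to Lemma 2.

Now let $K=e^{-x^2}$. Then $f'=\sum\ell_i(x)e^{-y_i^2}$, where $y_i=(x-\mu_i)/\sigma_i$ and the $\ell_i$ are nonzero affine functions. One term dominates at $+\infty$, so $f'\not\equiv0$. Suppose that $f'$ has $2n$ distinct zeros. As in [DN, Lemma 5], adding a small multiple of $e^{-y_1^2}$ with a suitable sign preserves the sign changes at the zeros of odd order, and splits at least half of the others in two. The result has at least $2n$ sign changes. These persist if each $e^{-y_i^2}$ is replaced by $(1+y_i^2/\alpha)^{-\alpha-1}$ with $\alpha$ large, which contradicts the claim above. □

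## 3 General case

We now show that a positive kernel satisfying (Z) is a Pearson kernel. The main point is to obtain an equation

$$QK''+(c_1+c_2x)K'+c_0K=0,\qquad Q\ge0,\quad Q\not\equiv0,\quad\deg Q\le2,\tag{2}$$

with $Q$ a polynomial. It says that $K((x-\mu)/\sigma)$ solves an elliptic or parabolic equation in $(\mu,\sigma)$. For the Gaussian this is the heat equation. The argument runs as follows.

1. By letting components collide, we extend (Z) to combinations of $K$ and its derivatives.
2. We exclude certain linear relations between these derivatives and another copy of $K$ (Proposition 2).
3. Assuming that (2) fails, we attach a linking number to pairs of loops in the plane of parameters. It is zero for small loops and nonzero at infinity, a contradiction (Proposition 3).
4. We reduce (2) to an equation of first order and solve it (Proposition 4).

Topological obstructions to the linear independence of several members of a two-parameter family also occur in the theory of $k$-regular maps [CH], but we use no results from it.

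Let us fix some notation. Write $D=d/dx$. For a distribution $u$ on $\mathbb R$, we write $S(u)\le N$ if $Pu\ge0$ for some nonzero real polynomial $P$ of degree at most $N$. For continuous $u$ this means that $u$ changes sign at most $N$ times. The condition passes to limits of distributions, as one sees by normalising $P$ and taking a subsequence.

**Lemma 3.** *A linear space of distributions which all satisfy $S(u)\le N$ has dimension at most $N+1$.*

*Proof.* Otherwise it contains $N+2$ elements which are independent on some bounded open interval. Take a smooth compactly supported $\chi\ge0$, positive on this interval. For some nontrivial combination $u$ of these elements, $v=\chi u\ne0$ annihilates $1,x,\dots,x^N$. Choose $P$ with $Pu\ge0$ as above. Then $Pv$ is a nonnegative measure of mass zero, so $Pv=0$. Division by $P$ with remainder shows that $v$ annihilates all polynomials. As $v$ has compact support, $v=0$, a contradiction. □

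**Lemma 4.** *Suppose that $K\ge0$ satisfies (Z). Then $K$ is unimodal, that is, $K(y)\ge\min(K(x),K(x'))$ whenever $x<y<x'$. Moreover, $xK'$ and $x^2K''$ tend to zero at $\pm\infty$.*

*Proof.* Constants are limits of single components with $\sigma\to\infty$, so $S(K-c)\le2$ for all $c$. A failure of unimodality would give $K-c$ four sign changes for some $c>0$.

The distribution $(xD)^3K$ is a limit of combinations of four dilates of $K$. Hence it has constant sign near each of $\pm\infty$. For $k(s)=K(\pm e^s)$ this means that $k''$ is monotone for large $s$. Since $k\to0$ as $s\to+\infty$, we get $k''\to0$, and then $k'\to0$ by Taylor's formula. Finally, $xK'=k'$ and $x^2K''=k''-k'$. □

**Until the proof of Theorem 1, we assume that $K>0$ and that (Z) holds.**

**Lemma 5.** *Let $A\ne\mathrm{id}$ be an increasing affine map. Put $Z=D$ if $A$ is a translation, and $Z=(x-x_0)D$ if $A$ fixes $x_0$. Then the distributions $Z^i(K\circ A^j)$, $i,j\ge0$, are linearly independent.*

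*Proof.* Use the coordinate $s=x$ in the first case, and $s=\ln(x-x_0)$ on $x>x_0$ in the second. Then $Z=d/ds$, the map $A$ is a nontrivial shift, and $K$ becomes a bounded positive function $k(s)$ tending to zero at $+\infty$.

A linear relation would say that the Fourier transform of $k$ is annihilated by a nonzero exponential polynomial, and so has discrete support. For any Schwartz function $\psi$ with compactly supported Fourier transform, $k*\psi$ would be a finite sum of terms $P_\omega(s)e^{i\omega s}$, with $\omega$ real and $P_\omega$ polynomial. It tends to zero at $+\infty$, so it vanishes. This forces $k=0$, a contradiction. □

For $z=(\mu,\tau)\in\mathbb R^2$ put $\sigma=e^\tau$ and $K_z(x)=K((x-\mu)/\sigma)$. Let

$$T=\operatorname{span}\{K,K',xK'\}.$$

By Lemma 5, $\dim T=3$. For $\xi=(\xi',\xi'')\in\mathbb R^2$ put $\ell_\xi(x)=\xi'+\xi''x$. The map $z\mapsto K_z$ is smooth with values in distributions, and

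$$\partial_{\xi_1}\cdots\partial_{\xi_j}K_z\big|_{z=0}=\left((-1)^j\ell_{\xi_1}\cdots\ell_{\xi_j}D^j+\cdots\right)K,\tag{3}$$

where the dots stand for an operator of lower order with polynomial coefficients. For $j\le2$ the omitted terms contribute an element of $T$.

By a *curve* we mean a family $k(u)=c(u)K_{z(u)}$, with $c$ and $z$ smooth, $c(0)=1$ and $z(0)=0$. By (3), every $t\in T$ equals $k'(0)$ for some curve. Likewise, every $\ell_\xi^2K''+t$ equals $k''(0)$ for some curve with $z'(0)=\xi$, since $c''(0)$ and $z''(0)$ can be chosen freely.

**Lemma 6.** *Let $t\in T$, let $\ell,\tilde\ell$ be affine functions, and let $f_j$ be a linear combination of $j$ functions $K_z$. Then*

$$S(t+f_j)\le2+2j\quad(0\le j\le2),\qquad S(\ell^2K''+t+f_j)\le4+2j\quad(0\le j\le1),$$

*and $S\big((\ell^2+\tilde\ell^2)K''+t\big)\le6$.*

*Proof.* The derivative $k^{(m)}(0)$ of a curve is a limit of difference quotients with $m+1$ components, so the first two bounds follow from (Z). By Taylor's formula, $\ell_\xi^2K''$ is the limit as $r\to0$ of $2r^{-2}K_{r\xi}+t_r$, for suitable $t_r\in T$. Hence the third bound follows from the first with $j=2$. □

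**Proposition 2.** *If $q\in\mathbb R^2\setminus\{0\}$, $t\in T$, and $\ell$ is an affine function, possibly zero, then $K_q+\ell^2K''+t\ne0$.*

*Proof.* Suppose that the sum vanishes. Take $m=2$ if $\ell\neq0$, and $m=1$ otherwise. Then $K_q+k^{(m)}(0)=0$ for some curve $k$. Here $\xi=z'(0)$ is nonzero: for $m=2$ this holds by construction, and for $m=1$ the function $K_q$ would otherwise be a multiple of $K$, contrary to Lemma 5.

We first show that $K$ satisfies a differential equation. Perturb the curve to

$$k_\epsilon(u)=(c(u)+\epsilon\tilde c(u))\,K_{z(u)+\epsilon\tilde z(u)},$$

with arbitrary smooth $\tilde c,\tilde z$, and consider the combination of $m+2$ components

$$f_h=K_q+h^{-m}\sum_{j=0}^m(-1)^j\binom mj k_{h^2}\big((\tfrac m2-j)h\big).$$

Taylor's formula gives

$$\lim_{h\to0}h^{-2}f_h=\frac m{24}k^{(m+2)}(0)+v,\qquad v=\partial_\epsilon\partial_u^mk_\epsilon(u)\big|_{\epsilon=u=0}.$$

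As $\tilde c,\tilde z$ vary, $v$ runs over a linear space $V$. By (Z), rescaling and passage to the limit, every element of $V+\mathbb Rk^{(m+2)}(0)$ has $S\le2m+2$. By Lemma 3, this space has dimension at most $2m+3$.

Consider the following elements of it: the one given by $\tilde c=u^m$, $\tilde z=0$; those given by $\tilde c=0$ and $\tilde z=(u^{m-j},0)$ or $(0,u^{m-j})$, for $0\le j\le m$; and $k^{(m+2)}(0)$. By (3), they are obtained from $K$ by operators with polynomial coefficients whose leading terms are nonzero multiples of

$$1,\qquad \ell_\xi^jD^{j+1},\quad x\ell_\xi^jD^{j+1}\quad(0\le j\le m),\qquad\ell_\xi^{m+2}D^{m+2}.$$

These $2m+4$ operators are linearly independent. Hence $\mathcal DK=0$ for some nonzero operator $\mathcal D$ with polynomial coefficients.

We now count dimensions in the Bernstein filtration $B_N=\operatorname{span}\{x^iD^j:i+j\le N\}$. Let $\mathcal D\in B_d$. The subspace $B_{N-d}\mathcal D\subset B_N$ annihilates $K$ and has the same dimension as $B_{N-d}$. Therefore

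$$\dim(B_NK)\le\dim B_N-\dim B_{N-d}=O(N).$$

Write $K_q=K\circ A$. By assumption $K\circ A\in B_4K$. Affine substitutions preserve each $B_N$, so by induction $K\circ A^j\in B_{4j}K$. Thus $B_{6N}K$ contains $Z^i(K\circ A^j)$ for all $0\le i,j\le N$. Lemma 5 gives $(N+1)^2=O(N)$, a contradiction. □

Next we define the linking number. Consider the circle $\mathbb S=\mathbb R\cup\{\infty\}$, with angular coordinate $\varphi$ given by $x=\tan(\varphi/2)$. The functions $P(x)/(1+x^2)^j$ with $\deg P\le2j$ form the space $\mathcal P_j$ of trigonometric polynomials of degree at most $j$.

Let $\rho$ be the standard Gaussian probability measure. We identify a bounded continuous function $g$ on $\mathbb R$ with the measure $g\rho$ on $\mathbb S$. Call a finite signed measure $\nu$ on $\mathbb S$ *tame* if $p\nu\ge0$ for some nonzero $p\in\mathcal P_3$. Weak limits of tame measures are tame.

**Lemma 7.** *Let $g$ be bounded and continuous.*

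*(a) A tame measure which annihilates $\mathcal P_3$ is zero.*

*(b) If $S(g)\le6-2j$, then $g+\sum_{i=1}^ja_i\delta_{y_i}$ is tame for all $a_i\in\mathbb R$ and $y_i\in\mathbb S$.*

*(c) If $\nu=g+\sum a_i\delta_{y_i}$ is tame and $g(y)>0$, then $\nu+c\delta_y$ is tame for all $c\ge0$.*

*Proof.* (a) The measure $p\nu\ge0$ has mass zero, so $\nu$ is carried by the zeros of $p$. There are at most six of them, and elements of $\mathcal P_3$ take arbitrary values there.

(b) Take a nonzero $p\in\mathcal P_{3-j}$ with $pg\ge0$, and multiply it by the factors $1-\cos(\varphi-\varphi(y_i))$.

(c) If $p\nu\ge0$, then $p\ge0$ near $y$. □

By Lemmas 6 and 7, $T$ embeds in the seven-dimensional dual space $\mathcal P_3^*$. Put

$$E=\mathcal P_3^*/T\cong\mathbb R^4,$$

and let $\pi(\nu)\in E$ be the class of a measure $\nu$. Thus $\pi(\nu)=0$ if and only if $\nu+t$ annihilates $\mathcal P_3$ for some $t\in T$.

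Call two loops $\Gamma_1,\Gamma_2:S^1\to E$ *compatible* if

$$J(\lambda,\varphi,\psi)=(1-\lambda)\Gamma_1(\varphi)+\lambda\Gamma_2(\psi)\ne0\qquad\text{for all }\lambda\in[0,1]\text{ and all }\varphi,\psi .$$

Then $J/|J|$ maps the join $S^1*S^1=S^3$ to the unit sphere of $E$. Denote by $d(\Gamma_1,\Gamma_2)$ the absolute value of its degree. Up to sign, this is the linking number of the radial projections of $\Gamma_1$ and $-\Gamma_2$. It is symmetric, invariant under homotopies through compatible pairs, and unchanged when a loop is multiplied by a positive function.

Let $\Delta$ be the loop $y\mapsto\pi(\delta_y)$, $y\in\mathbb S$.

**Lemma 8.** *The loop $\Delta$ is compatible with itself, and $d(\Delta,\Delta)\ne0$.*

*Proof.* The measures $t+(1-\lambda)\delta_y+\lambda\delta_{y'}$ are tame and nonzero, so compatibility follows from Lemma 7(a).

Use the angular coordinate. We claim that $\Delta(\varphi),\Delta(\psi),\Delta'(\varphi),\Delta'(\psi)$ are independent when $\varphi\ne\psi$. A linear relation means that, for some $t\in T$,

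$$\int pt\,d\rho=a_1p(\varphi)+a_2p(\psi)+a_3p'(\varphi)+a_4p'(\psi)\qquad\text{for all }p\in\mathcal P_3.$$

Choose a nonzero $p_1\in\mathcal P_1$ with $p_1t\ge0$, and take $p=p_1\,(1-\cos(\cdot-\varphi))(1-\cos(\cdot-\psi))$. This gives $t=0$. Hermite interpolation then shows that all $a_i$ vanish, which proves the claim.

On the connected open set $U=\{0<\lambda<1,\ \varphi\ne\psi\}$ we therefore have

$$\det(J,\partial_\lambda J,\partial_\varphi J,\partial_\psi J)=\lambda(1-\lambda)\det\big(\Delta(\varphi),\Delta(\psi),\Delta'(\varphi),\Delta'(\psi)\big)\ne0.$$

So $J/|J|$ is a local diffeomorphism of constant orientation on $U$, while the complement of $U$ is mapped into the smooth curve $\Delta/|\Delta|$. Choose a point in the image of $U$ which is off this curve. All its preimages lie in $U$ and count with the same sign, so the degree is nonzero. □

**Proposition 3.** *The kernel $K$ satisfies an equation of the form (2).*

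*Proof.* Assume that it does not. Put $e_\theta=(\cos\theta,\sin\theta)$ and $\ell_\theta=\ell_{e_\theta}$, and consider the loops

$$\gamma_r(\theta)=2r^{-2}\pi(K_{re_\theta})\quad(r>0),\qquad\gamma_0(\theta)=\pi(\ell_\theta^2K'').$$

The function $\pi(K_z)$ vanishes at $z=0$ together with its first derivatives. By (3), $\gamma_r$ depends continuously on $r\ge0$.

*Step 1. The loops $\gamma_0$ and $\gamma_r$ are compatible for all $r\ge0$, and $d(\gamma_0,\gamma_r)=0$.*

By Lemmas 6 and 7, a failure of compatibility gives $t\in T$ with

$$\big((1-\lambda)\ell_\theta^2+\lambda\ell_{\theta'}^2\big)K''+t=0\qquad\text{or}\qquad(1-\lambda)\ell_\theta^2K''+2\lambda r^{-2}K_{re_{\theta'}}+t=0,$$

according as $r=0$ or $r>0$. The first equation has the form (2). The second has this form if $\lambda=0$, and contradicts Proposition 2 if $\lambda>0$. So the loops are compatible, and $d(\gamma_0,\gamma_r)=d(\gamma_0,\gamma_0)$. The last number is zero, because $\gamma_0$ lies in the proper subspace of $E$ spanned by $\pi(K'')$, $\pi(xK'')$ and $\pi(x^2K'')$.

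*Step 2. The loops $\gamma_r$ and $\Delta$ are compatible for all $r\ge0$.*

Otherwise Lemmas 6 and 7 give $(1-\lambda)g+t+\lambda\delta_y=0$, where $g$ is $\ell_\theta^2K''$ or $2r^{-2}K_{re_\theta}$. The atom must vanish, so $\lambda=0$ and $g\in T$. Again this gives (2) or contradicts Proposition 2.

*Step 3. If $\Gamma$ is $\gamma_0$ or $\Delta$, then $d(\Gamma,\gamma_r)=d(\Gamma,\Delta)$ for all large $r$.*

Normalise the components by $M_z=K_z/\int K_z\,d\rho$. Define a continuous map $y:\mathbb R^2\setminus\{0\}\to\mathbb S$ by

$$y(z)=\frac{\mu}{1-\sigma^2}\quad\text{if }\sigma<1,\qquad y(z)=\infty\quad\text{if }\sigma\ge1.$$

It has degree $\pm1$ on every circle $|z|=r$. It therefore suffices to show that, for large $r$, the loop $\Gamma$ is compatible with all the loops

$$\theta\mapsto\pi\big((1-s)M_z+s\delta_{y(z)}\big),\qquad z=re_\theta,\quad0\le s\le1.$$

Suppose not. Then there are measures

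$$\nu_j=t_j+a_j\eta_j+b_jM_{z_j}+c_j\delta_{y(z_j)},\qquad|z_j|\to\infty,$$

annihilating $\mathcal P_3$. Here $t_j\in T$, the numbers $a_j,b_j,c_j\ge0$ add up to $1$, and $\eta_j$ is $\ell_{\theta_j}^2K''$ if $\Gamma=\gamma_0$, or a unit point mass if $\Gamma=\Delta$.

The $t_j$ are bounded, since $T$ embeds in $\mathcal P_3^*$. Pass to a subsequence along which $t_j,a_j,b_j,c_j,\eta_j$ and $y(z_j)$ converge, and $M_{z_j}$ converges weakly to a probability measure $M$ on $\mathbb S$. Then $\nu_j$ converges weakly to a measure $\nu$ annihilating $\mathcal P_3$. We have $b=\lim b_j>0$, because $\Gamma$ and $\Delta$ are compatible.

By Lemmas 6 and 7(b), the measure $\nu_j'=\nu_j-c_j\delta_{y(z_j)}$ is tame. Its absolutely continuous part is $g_j+b_jM_{z_j}$. By Lemma 4, the functions $g_j$ converge uniformly to a function $g$ which tends to zero at $\pm\infty$. After passing to a further subsequence, one of two cases occurs.

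*Case 1: $\mu_j$ converges and $\sigma_j\to0$.* Then $\int K_{z_j}\,d\rho\to0$, whereas

$$K_{z_j}(y(z_j))=K\left(\frac{\mu_j\sigma_j}{1-\sigma_j^2}\right)\to K(0)>0.$$

So $g_j+b_jM_{z_j}$ is positive at $y(z_j)$ for large $j$. Hence $\nu_j$ is nonzero, and it is tame by Lemma 7(c). This contradicts Lemma 7(a).

*Case 2: $|\mu_j|+\sigma_j\to\infty$.* Then $y(z_j)\to\infty$ in $\mathbb S$. Choose $x_j=\mu_j\pm\sigma_j$ with $|x_j|=|\mu_j|+\sigma_j$. We may assume that $x_j$ tends to $+\infty$ or to $-\infty$. We have

$$M_{z_j}(x_j)\ge\frac{\min(K(1),K(-1))}{\max K}>0,\qquad g_j(x_j)\to0.\tag{4}$$

By Lemma 7(c), the measures $\nu'_j+c_j\delta_{x_j}$ are tame for large $j$. They also converge to $\nu$, so $\nu$ is tame, and hence $\nu=0$. Since $M$ and the point masses in $\nu$ are nonnegative, this forces $M=-g/b$.

In particular, $M$ gives positive mass to some bounded open interval, so the suprema of $M_{z_j}$ on this interval are bounded away from zero. By (4) and unimodality, $M_{z_j}$ is bounded below by a positive constant, independent of $j$, between this interval and $x_j$. Thus $-g/b$ is bounded away from zero on a half-line. This is impossible, as $g$ tends to zero.

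*Step 4.* For large $r$, the previous steps give

$$0=d(\gamma_0,\gamma_r)=d(\gamma_0,\Delta)=d(\gamma_r,\Delta)=d(\Delta,\Delta),$$

contrary to Lemma 8. □

To single out the Pearson kernels among the solutions of (2), we need some information on the tails of $K$.

**Lemma 9.** *There is an affine function $\ell$ such that $K+\ell K'\ge0$ on $\mathbb R$, and $-K/K'=\ell+O(1)$ as $x\to\pm\infty$.*

*Proof.* We use unimodality and the bound $S(t)\le2$ for $t\in T$. If $K'$ vanished between two points where it is negative, then $K'+\epsilon K$ would have three sign changes for small $\epsilon>0$. Hence $\{K'<0\}=(x_+,\infty)$ for some $x_+$, and similarly $\{K'>0\}=(-\infty,x_-)$.

Put $u=-K/K'$ on these two half-lines. For any affine $\ell$, the function $K+\ell K'\in T$ is positive on $[x_-,x_+]$. It has the sign of $u-\ell$ on the right half-line, and the sign of $\ell-u$ on the left one.

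The function $u$ is convex on $(x_+,\infty)$. Otherwise some $u-\ell$ would take the signs $-,+,-$ there, and $K+\ell K'$ would have three sign changes.

Let $\ell$ be the tangent to $u$ at a point $x_0>x_+$, and put $\ell_\epsilon=\ell+\epsilon(1+x_0-x)$ with $\epsilon>0$. Then $K+\ell_\epsilon K'$ has the signs $+,-,+$ at $x_+$, $x_0$, $x_0+2$, so it is nonnegative to the left of $x_+$. Letting $\epsilon\to0$ and using convexity, we obtain

$$\ell\le u\ \text{ on }(x_+,\infty),\qquad\ell\ge u\ \text{ on }(-\infty,x_-).\tag{5}$$

As $x_0\to+\infty$ the slopes of these tangents increase, and by (5) their coefficients stay bounded. Let $\ell_+$ be a limit of the tangents along a sequence. It satisfies (5). The difference $u-\ell_+$ is nonnegative and nonincreasing on $(x_+,\infty)$, hence bounded at $+\infty$.

By symmetry, there is an affine $\ell_-$ satisfying (5) with $u-\ell_-$ bounded at $-\infty$. Now (5) shows that $\ell_+-\ell_-$ is bounded below at both ends, so it is constant. Take $\ell=\ell_+$. □

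**Proposition 4.** *The kernel $K$ is a Pearson kernel.*

*Proof.* Take the equation (2) given by Proposition 3, and put

$$L=c_1+c_2x-Q',\qquad F=QK'+LK.$$

The equation reads $F'=\kappa K$, with the constant $\kappa=L'-c_0$. In particular $F$ is monotone. We claim that $F=0$.

Suppose first that $K$ is integrable. Since $K$ is monotone near $\pm\infty$, integration by parts shows that $xK'$ is integrable too. Then $F/x$ is integrable near $\pm\infty$. The monotone function $F$ thus has limit zero at both ends, and $F=0$.

Suppose now that $K$ is not integrable. Let $\ell$ be given by Lemma 9, and let $b$ be its slope. Then $b\ne0$, since otherwise $K$ would decay exponentially. Hence $K'=-\big(\frac1{bx}+O(x^{-2})\big)K$. It follows that any function $H=P_2K'+P_1K$, with polynomials of degrees $\deg P_j\le j$, satisfies

$$H=(C_Hx+O(1))K\qquad\text{as }x\to\pm\infty,\tag{6}$$

with the same constant $C_H$ at both ends.

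Assume that $\kappa\ne0$. Then $F$ is unbounded, and by (6) so is $xK$. The function $H=\ell K+(1-b)F/\kappa$ has derivative

$$H'=K+\ell K'=O(|K'|)\qquad\text{as }x\to\pm\infty.$$

This derivative is nonnegative and integrable, and it is not identically zero because $\dim T=3$. So $H$ is bounded, monotone and nonconstant. Boundedness forces $C_H=0$. But then $H\to0$ at both ends by (6), a contradiction.

Hence $\kappa=0$ and $F$ is constant. If $C_F\ne0$, then (6) gives $F$ opposite signs near $+\infty$ and $-\infty$. So $C_F=0$, and (6) gives $F=0$. The claim is proved.

It remains to solve $QK'+LK=0$. If $Q$ is constant, then $\ln K$ is a polynomial of degree at most two, and $K$ is Gaussian. If $Q$ is a multiple of $(x-x_0)^2$, then $K(x_0)>0$ forces $L(x_0)=0$. Division by $x-x_0$ then contradicts $\dim T=3$. In the remaining case, an affine change of variable and a constant factor turn the equation into

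$$(1+x^2)K'=(\beta-2\alpha x)K.$$

So $K$ is a multiple of $(1+x^2)^{-\alpha}e^{\beta\arctan x}$, and $\alpha>0$ because $K$ tends to zero. □

*Proof of Theorem 1.* Let $K$ now be an arbitrary kernel.

*Step 1.* If $K$ is a Pearson kernel, then $\mathcal N_K(n)=2n-1$ by Lemma 1 and Proposition 1.

*Step 2.* If (Z) fails, the required lower bound is given by Lemma 1.

*Step 3.* Suppose that (Z) holds and $K$ is not a Pearson kernel. By (Z) with $n=1$, we may assume that $K\ge0$. By Proposition 4, $K$ has a zero. Being unimodal by Lemma 4, it then vanishes on a half-line. So does every signed mixture, and therefore $\mathcal N_K(n)=\infty$ for all $n$. □

## References

[BKLNZ] G. Binyamini, A. Kiro, A. Logunov, D. Novikov, D. Zakharov, *Estimating the number of real zeros of linear combinations of radicals of polynomials*, arXiv:2609.02871 (2026).

[CH] F. R. Cohen, D. Handel, *k-regular embeddings of the plane*, Proc. Amer. Math. Soc., vol. 72 (1978), pp. 201–204.

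[CW] M. Á. Carreira-Perpiñán, C. K. I. Williams, *On the number of modes of a Gaussian mixture*, Lecture Notes in Computer Science, vol. 2695 (2003), pp. 625–640.

[D] X. Duan, *Critical points of line restrictions of signed point-charge potentials*, arXiv:2608.28376 (2026).

[DN] A. Doan, D. Novikov, *Critical points of one-dimensional Gaussian mixtures*, preprint (2013).

[GNS] A. Gabrielov, D. Novikov, B. Shapiro, *Mystery of point charges*, Proc. Lond. Math. Soc., vol. 95 (2007), pp. 443–472.

[KMV] A. T. Kalai, A. Moitra, G. Valiant, *Efficiently learning mixtures of two Gaussians*, Proc. 42nd ACM Symposium on Theory of Computing (2010), pp. 553–562.

[O] G. Oliveira, *Critical points of point charge potentials along lines*, arXiv:2609.00336 (2026).

[P] K. Pearson, *Contributions to the mathematical theory of evolution, II: Skew variation in homogeneous material*, Philos. Trans. Roy. Soc. London A, vol. 186 (1895), pp. 343–414.

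[S] I. J. Schoenberg, *On Pólya frequency functions, II: Variation-diminishing integral operators of the convolution type*, Acta Sci. Math. (Szeged), vol. 12 (1950), pp. 97–106.
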